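\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\td}{\tilde{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Optimal Tracking Bounds for Feedback-Based Optimization of Distribution Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how accurately a feedback controller can track the saddle point of a time-varying regularized Lagrangian with one measurement and one broadcast per time slot. Let $G$ bound the norm of the network matrix, let $\sigma$ bound the drift of the saddle point, and let $\rmin\le\rmax$ be the two regularization weights, assumed small relative to $G$. Bernstein and Dall'Anese proved a tracking bound of order at best $G^2\sigma/\rmin^2$, and known static convergence rates yield $G\sigma/\rmin$. We show that the optimal dimension-free order is $G\sigma/(\rmax^{1/4}\rmin^{3/4})$, and we find the optimal dependence on measurement errors. The bound is attained by a distributed primal-dual iteration in which each device uses its current operating region; neither smoothness nor a constraint qualification is needed. The matching lower bound holds for all deterministic controllers that apply feasible setpoints, even if they know every cost and operating region. For strongly convex costs, the optimal root-mean-square distance to the solution of the unregularized problem is shown to be of order $\sigma^{2/3}$.
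\end{abstract}

\section{Introduction}

This paper concerns the accuracy of \emph{real-time optimization} of distributed energy resources (DERs). In the architecture of Bernstein and Dall'Anese~\cite{BD}, the operator measures the constrained electrical quantities once per time slot and broadcasts a vector of multipliers. Each DER then updates its own setpoint. The target is the saddle point of a time-varying Lagrangian, regularized with a primal weight $r_p$ and a dual weight $r_d$. Write $\rmin$ and $\rmax$ for the smaller and the larger weight, $G$ for the norm of the network matrix, and $\sigma$ for the largest displacement of the saddle point in one slot. The main result of~\cite{BD} (Theorem~3 and Corollary~1 there) bounds the asymptotic Euclidean tracking error by a quantity that is at least $(G/\rmin)^2\sigma$ for every step size. Three issues remain:

\noindent\emph{c1)} The weights must be small to keep the bias small; the experiments in~\cite{BD} use $r_p=10^{-3}$ and $r_d=10^{-4}$. The factor $\rmin^{-2}$ is then very large.

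\noindent\emph{c2)} The bound does not say how much of the error is due to the algorithm and how much is unavoidable in this architecture.

\noindent\emph{c3)} The error is measured from the regularized saddle point, whereas the operator wants the solution of the original problem.

We address c1) with an extrapolated broadcast and step sizes tuned for tracking, c2) with a matching lower bound, and c3) by applying both arguments to the original problem.

Regularized Lagrangians were analyzed for static problems in~\cite{Koshal} and used for feedback-based tracking in~\cite{DS,BD,BDS}. Later work covers nonconvex problems~\cite{Tang}, nonsmooth costs~\cite{ZDH}, heterogeneous step sizes~\cite{BCCW}, and continuous-time flows~\cite{Bianchin,VC}. These analyses combine a contraction property with a bound on the drift. The same argument~\cite{Simonetto}, applied to the static rates of the optimistic gradient method~\cite{JM} or the Chambolle--Pock method~\cite{CP}, gives a Euclidean error of order $G\sigma/\rmin$. For the latter method, tuned for static convergence, the time constant is $G/\sqrt{r_pr_d}$ in a weighted norm, and the change of norm costs a factor $\sqrt{\rmax/\rmin}$. For the original problem without a rank condition, balancing such bounds against a bias of order $\sqrt{r_d}$~\cite{Koshal,ZDH,VC} gives at best order $\sigma^{1/2}$. These are the best orders we know how to obtain from earlier work.

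Regarding lower bounds, the static time constant $G/\sqrt{r_pr_d}$ is optimal~\cite{ZHZ}. The closest result on tracking is that of Madden, Becker, and Dall'Anese~\cite{MBD} for smooth strongly convex minimization. There, when old costs may be queried, the optimal tracking error has the order of the drift times the optimal static time constant. We show that this rule fails for feedback controllers when the two weights have different orders of magnitude.

Several of our tools are borrowed. The iteration is that of Chambolle and Pock~\cite{CP}, with the gradient step of~\cite{Condat,Vu}; online versions with regret bounds appear in~\cite{Valkonen,DJV}. Our Lyapunov function is of the type used in~\cite{CP,MT}. The lower bound uses a moving geometric profile as in~\cite{MBD}, a bidiagonal chain as in~\cite{ZHZ}, and adaptively hidden directions as in~\cite{Nem,OX}. The contributions are as follows:

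\noindent\emph{i)} We prove a tracking bound of order $G\sigma/(\rmax^{1/4}\rmin^{3/4})$, under weaker assumptions on the problem than those of~\cite{BD}.

\noindent\emph{ii)} We show that this order, and the accompanying term for measurement errors, are optimal. The hard instances have scalar DERs with known quadratic costs.

\noindent\emph{iii)} For strongly convex costs, we prove matching upper and lower bounds of order $\sigma^{2/3}$ on the root-mean-square distance to the unregularized solution.

\noindent\emph{iv)} If DERs must act on local data from the previous slot, as in~\cite{BD}, we obtain order $G\sigma/\rmin$ and show that it is then optimal for $r_d\le r_p$.

\section{Preliminaries and System Model}

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\langle\cdot,\cdot\rangle$ is the inner product. We write $[\cdot]_+$ for the entrywise positive part, $\mathbf 1$ for a vector of ones, and $\mathrm{proj}_{\cD}$ and $N_{\cD}$ for the projection onto a closed convex set $\cD$ and its normal cone. Time slots are indexed by $k=0,1,\dots$

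\subsection{DER Model}

A \emph{unit} is a single DER or an aggregation of DERs, and $x\in\R^n$ stacks the setpoints of all units. In slot $k$, each unit has a convex cost and a nonempty compact convex operating region. The region is a single point when a device is locked. As in~\cite{BD}, the cost of an aggregation is the least total cost at which its members can deliver a given net power. Let $F_k$ be the sum of the costs, set to $+\infty$ outside the operating regions. The analysis uses only the following property.

\begin{assumption}\label{as:cost}
$F_k=f_k+h_k$, where $f_k:\R^n\to\R$ is convex with $L$-Lipschitz gradient and $h_k$ is proper, closed, and convex.
\end{assumption}

The part $f_k$ will be handled by a gradient step and $h_k$ by a proximal step. The choice $f_k=0$, $L=0$ is always available. In particular, aggregations can be placed in $h_k$, so the strong concavity hypothesis \cite[Assumption~2]{BD} is not needed.

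\subsection{Network Model}

The linearized limits on voltages, currents, and substation powers are stacked as $Ax+b_k\le0$, with $A\in\R^{m\times n}$ and $\|A\|\le G$. The vector $b_k$ depends on non-controllable loads and is unknown. When $x_k$ is commanded in slot $k$, the operator measures
\begin{equation}
\hat y_k=Ax_k+b_k+\epsilon_{d,k}.
\end{equation}
The error $\epsilon_{d,k}$ includes sensor noise, linearization error, and the effect of imperfect or discrete actuation. Some constraints, such as a substation setpoint, may be switched off. We let $\cD_k$ be the set of $d\in\R^m_+$ that vanish on the constraints switched off in slot $k$.

\section{Feedback-based Tracking}

\subsection{Target Trajectories}

The operational problem in slot $k$ is
\begin{equation}\label{eq:P}
\min_x\ F_k(x)\quad\text{subject to}\quad (Ax+b_k)_i\le0\ \text{ for every constraint $i$ in force}.
\end{equation}
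For $d\in\cD_k$, its regularized Lagrangian is
\begin{equation}\label{eq:L}
F_k(x)+\langle d,Ax+b_k\rangle+\frac{r_p}{2}\|x\|^2-\frac{r_d}{2}\|d\|^2 .
\end{equation}
A point $z_k^\star=(x_k^\star,d_k^\star)$ is a saddle point of~\eqref{eq:L} if and only if
\begin{equation}\label{eq:kkt}
-\nabla f_k(x_k^\star)-r_px_k^\star-A^\T d_k^\star\in\partial h_k(x_k^\star),\qquad
Ax_k^\star+b_k-r_dd_k^\star\in N_{\cD_k}(d_k^\star).
\end{equation}
Unless stated otherwise, $r_p,r_d>0$. Then~\eqref{eq:kkt} asks for a zero of a maximal, strongly monotone operator, so it has exactly one solution. The sequence $\{z_k^\star\}$ is the trajectory tracked in~\cite{BD}.

\subsection{Real-time Algorithm}

Fix step sizes $\alpha,\beta>0$ and a starting point $z_0=(x_0,d_0)$, and set $\pi_0=d_0$. Slot $k\ge1$ consists of three steps.

\noindent\textbf{[S1]}: The units compute and apply
\begin{equation}\label{eq:S1}
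x_k=\arg\min_x\Big\{h_k(x)+\frac{r_p}{2}\|x\|^2+\langle\nabla f_k(x_{k-1})+A^\T\pi_{k-1}+\epsilon_{p,k},\,x\rangle+\frac{1}{2\alpha}\|x-x_{k-1}\|^2\Big\},
\end{equation}
where $\epsilon_{p,k}$ is a possible error in the local gradients or the received signal.

\noindent\textbf{[S2]}: The operator measures $\hat y_k$ and computes
\begin{equation}\label{eq:S2}
d_k=\mathrm{proj}_{\cD_k}\Big\{\frac{d_{k-1}+\beta\hat y_k}{1+\beta r_d}\Big\}.
\end{equation}

\noindent\textbf{[S3]}: The operator broadcasts $\pi_k=2d_k-d_{k-1}$.

Three comments concern the implementation.
\begin{enumerate}
\item Step [S1] separates across units. For a DER whose cost is placed in $f_k$, it is one gradient evaluation and one projection. For an aggregation, it is one convex program in the members' setpoints, of the same size as the disaggregation step of~\cite{BD}.
\item The communication is the same as in~\cite{BD}: one measurement and one broadcast per slot.
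\item Each unit uses its current cost and region, as in~\cite{Tang,ZDH}. This information is local, and it makes $x_k$ feasible for the devices when it is applied. In~\cite{BD}, the setpoint measured in slot $k$ is computed from the local data of slot $k-1$. That timing is treated in Proposition~\ref{prop:delay}.
\end{enumerate}

\section{Performance Analysis}

Write $z_k=(x_k,d_k)$, $\tx_k=x_k-x_k^\star$, and $\td_k=d_k-d_k^\star$. The primal and dual drifts are $\sigma_{p,k}=\|x_k^\star-x_{k-1}^\star\|$ and $\sigma_{d,k}=\|d_k^\star-d_{k-1}^\star\|$. Drifts and errors enter the analysis through
\begin{equation}\label{eq:Delta}
\Delta_k^2:=\frac1{r_p}\Big(\frac{\sigma_{p,k}}{\alpha}+\|\epsilon_{p,k}\|\Big)^2+\frac1{r_d}\Big(\frac{\sigma_{d,k}}{\beta}+\|\epsilon_{d,k}\|\Big)^2+L\sigma_{p,k}^2+\frac{\sigma_{d,k}^2}{\beta}.
\end{equation}
All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
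Let Assumption~\ref{as:cost} hold, and let $16\alpha\beta G^2\le1$ and $4\alpha L\le3$. Put $\theta=\min\{\frac45\alpha r_p,\beta r_d,\frac12\}$, $c=1/(1+\theta)$, and $\Psi_0=\|\tx_0\|^2/\alpha+\|\td_0\|^2/\beta$. Then, for all $k\ge1$,
\begin{align}
\frac{3}{4\alpha}\|\tx_k\|^2+\frac1\beta\|\td_k\|^2&\le c^k\Psi_0+\sum_{\ell=1}^kc^{k-\ell+1}\Delta_\ell^2,\label{eq:point}\\
\sum_{\ell=1}^k\big(r_p\|\tx_\ell\|^2+r_d\|\td_\ell\|^2\big)&\le\Psi_0+\sum_{\ell=1}^k\Delta_\ell^2.\label{eq:sum}
\end{align}
\end{theorem}

Asymptotic statements require uniform bounds.

\begin{assumption}\label{as:drift}
For all $k\ge1$, $\|z_k^\star-z_{k-1}^\star\|\le\sigma$, $\|\epsilon_{p,k}\|\le e_p$, and $\|\epsilon_{d,k}\|\le e_d$.
\end{assumption}

Define
\begin{equation}\label{eq:chi}
\chi:=\max\Big\{\frac{G}{\rmax^{1/4}\rmin^{3/4}},\ \sqrt{\frac{\rmax}{\rmin}},\ \frac{L}{\sqrt{r_p\rmin}}\Big\},\qquad
\varepsilon:=\frac{e_p}{\sqrt{r_p\rmin}}+\frac{e_d}{\sqrt{r_d\rmin}}.
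\end{equation}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:cost} and~\ref{as:drift} hold, and take $\alpha=1/(4\chi\sqrt{r_p\rmin})$ and $\beta=1/(4\chi\sqrt{r_d\rmin})$. Then
\begin{equation}\label{eq:euclid}
\|z_k-z_k^\star\|\le2\Big(\frac{\rmax}{\rmin}\Big)^{1/4}\Big(1+\frac1{5\chi}\Big)^{-k/2}\|z_0-z_0^\star\|+6\chi\sigma+\frac43\varepsilon .
\end{equation}
\end{corollary}

These step sizes do not depend on $\sigma$, $e_p$, or $e_d$. For comparison, the coefficient of $\sigma$ in \cite[Corollary~1]{BD} is $1/(1-c_0)$, where $c_0^2=1-2\alpha\rmin+\alpha^2L_\Phi^2$ and $L_\Phi\ge\max\{L,\|A\|,\rmax\}$. With $\kappa=L_\Phi/\rmin$, that coefficient is at least $\kappa^2$ for every admissible $\alpha$. In contrast, $\chi\le\kappa$ when $G=\|A\|$, and the network term of $\chi$ is smaller than $G/\rmin$ by the factor $(\rmax/\rmin)^{1/4}$.

The exponents can be read from Theorem~\ref{thm:main}. The primal and dual time constants are $T_p=1/(\alpha r_p)$ and $T_d=1/(\beta r_d)$, and the step-size condition bounds their product from below. The leading drift terms of $\Delta_k^2$ are at most $\sigma^2(r_pT_p^2+r_dT_d^2)$. Fast static convergence calls for $T_p=T_d$, whereas a small tracking error calls for $r_pT_p^2=r_dT_d^2$.

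We next turn to the original problem~\eqref{eq:P}.

\begin{assumption}\label{as:orig}
Each $F_k$ is proper, closed, and $\mu$-strongly convex. Problem~\eqref{eq:P} has primal-dual solutions $z_k^\circ=(x_k^\circ,d_k^\circ)$, that is, solutions of~\eqref{eq:kkt} with $r_p=r_d=0$, such that $\|d_k^\circ\|\le R$ and $\|z_k^\circ-z_{k-1}^\circ\|\le\sigma$, where $0<\sigma\le R$. Moreover, $\epsilon_{p,k}=0$ and $\|\epsilon_{d,k}\|\le e_d$.
\end{assumption}

The multipliers need not be unique, and $A$ may have any rank. Put $\cE:=(G^2R\sigma^2/\mu^2)^{1/3}$.

\begin{corollary}\label{cor:orig}
Under Assumption~\ref{as:orig}, run the algorithm with $f_k=0$, $h_k=F_k-\frac\mu2\|\cdot\|^2$, and
\[
r_p=\mu,\qquad\alpha=\frac{\sigma}{4\mu\cE},\qquad\beta=\frac{\mu\cE}{4G^2\sigma},\qquad r_d=\frac{\sigma/\beta+e_d}{R}.
\]
Then, with $\Psi_0$ evaluated relative to $z_0^\circ$,
\begin{equation}\label{eq:rms}
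\frac1k\sum_{\ell=1}^k\|x_\ell-x_\ell^\circ\|^2\le\frac{\Psi_0}{\mu k}+36\,\cE^2+\frac{4Re_d}{\mu}.
\end{equation}
\end{corollary}

\section{Limits of Feedback-based Tracking}

A \emph{controller} knows the dimensions and the scalar parameters of the problem class, but not $A$ or $b_k$. In each slot $k\ge1$ it proceeds as follows:
\begin{enumerate}
\item It receives complete descriptions of $F_k$ and $\cD_k$.
\item It applies a setpoint $x_k\in\operatorname{dom}F_k$ and receives $\hat y_k$.
\item It declares an estimate $d_k\in\R^m$, chooses any $\pi_k\in\R^m$, and receives $A^\T\pi_k$.
\end{enumerate}
Each choice is a deterministic function of everything received earlier, with no limit on memory or computation. Steps [S1]--[S3] with $z_0=0$ and $\epsilon_{p,k}=0$ form a controller.

An instance is \emph{basic} if all DERs are scalar, their regions are compact intervals or single points, their costs are convex polynomials of degree at most two, and the network constraints are in force and strictly feasible in every slot.

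A number $\Gamma$ is \emph{achievable} on a class of instances if there are a controller and a sequence $\varphi_k\to0$ such that
\begin{equation}\label{eq:ach}
\|z_k-z_k^\star\|\le\Gamma+\varphi_k\,(1+\|z_0^\star\|)
\end{equation}
for all $k\ge1$ and all instances in the class, of any dimension.

\begin{theorem}\label{thm:opt}
Let $G\ge40\,\rmax^{3/4}\rmin^{1/4}$. Consider the instances with $\|A\|\le G$ that satisfy Assumptions~\ref{as:cost} and~\ref{as:drift} with $e_p=0$, and put
\[
\Gamma_0:=\frac{G\sigma}{\rmax^{1/4}\rmin^{3/4}}+\frac{e_d}{\sqrt{r_d\rmin}}.
\]
Then $6\Gamma_0$ is achievable. No number below $\Gamma_0/102$ is achievable, even on the basic instances of this class.
\end{theorem}

The optimal coefficient of $\sigma$ is thus the geometric mean of $G/\rmin$ and the static time constant $G/\sqrt{r_pr_d}$.

For the original problem, call $\Gamma$ \emph{achievable in mean square} if~\eqref{eq:ach} holds with $(\frac1k\sum_{\ell=1}^k\|x_\ell-x_\ell^\circ\|^2)^{1/2}$ on the left and $z_0^\circ$ in place of $z_0^\star$.

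\begin{theorem}\label{thm:orig}
Let $\sigma\le\min\{R/2,\ G^2R/(1152\mu^2)\}$ and $2\mu e_d\le G^2R$. Consider the instances with $\|A\|\le G$ that satisfy Assumption~\ref{as:orig}, and put
\[
\Gamma_1:=\Big(\frac{G^2R\sigma^2}{\mu^2}\Big)^{1/3}+\sqrt{\frac{Re_d}{\mu}}.
\]
Then $6\Gamma_1$ is achievable in mean square. No number below $\Gamma_1/22$ is, even on the basic instances of this class.
\end{theorem}

The drift terms of both lower bounds come from one construction.

\begin{lemma}\label{lem:hard}
Let $r_p>0$, $r_d\ge0$, $\nu>0$, and $T_p,T_d\ge2$ satisfy
\begin{equation}\label{eq:budget}
3r_pT_p^2+2r_dT_d^2\le\frac G4\sqrt{T_pT_d}.
\end{equation}
For every controller and every $K\ge1$, there is a basic instance with $\|A\|\le G$, exact measurements, and saddle points of~\eqref{eq:L} satisfying $\|x_k^\star\|\le2\nu T_p$, $\|d_k^\star\|\le2\nu T_d$, and $\|z_k^\star-z_{k-1}^\star\|\le\sqrt6\,\nu$ for all $k$, on which
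\[
\|x_k-x_k^\star\|\ge\frac{\nu T_p}{\sqrt2},\qquad\|d_k-d_k^\star\|\ge\frac{\nu T_d}{2},\qquad k=1,\dots,K.
\]
\end{lemma}

The dimension and the cost curvatures of these instances grow with $K$, and their matrices are not derived from a physical feeder. The lower bounds therefore concern guarantees that, like~\eqref{eq:euclid} with $f_k=0$, are uniform in these features.

The last result covers the timing of~\cite{BD}.

\begin{proposition}\label{prop:delay}
In the setting of Corollary~\ref{cor:main}, suppose that [S1] uses $f_{k-1},h_{k-1}$ in place of $f_k,h_k$. Then
\[
\limsup_{k\to\infty}\|z_k-z_k^\star\|\le10\chi\sigma+\frac{3G\sigma}{\rmin}+\frac43\varepsilon .
\]
Conversely, if controllers must apply $x_k\in\operatorname{dom}F_{k-1}$ instead of $x_k\in\operatorname{dom}F_k$, then no number below $G\sigma/(2r_d)$ is achievable, even on basic instances with exact measurements.
\end{proposition}

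With that timing, the coefficient of $\sigma$ still falls from at least $\kappa^2$ to at most $13\kappa$. When $r_d\le r_p$, the further gain in Corollary~\ref{cor:main} is impossible for setpoints confined to the previous operating regions.

\section{Concluding Remarks}

This paper identified the optimal order of the tracking error with one measurement and one broadcast per slot, both for the regularized saddle point and, in mean square, for the original solution. One distributed iteration attains both orders. We have not determined the sharp constants, the optimal dependence on $L$ when only gradient steps are allowed, or the optimal order when $G<40\,\rmax^{3/4}\rmin^{1/4}$. Randomized controllers are not covered by the lower bounds.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\delta_0=0$ and $\delta_k=d_k-d_{k-1}$, so that $\pi_{k-1}=d_k-\delta_k+\delta_{k-1}$. The optimality conditions of~\eqref{eq:S1} and~\eqref{eq:S2} are
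\begin{align*}
-\tfrac1\alpha(x_k-x_{k-1})-\nabla f_k(x_{k-1})-r_px_k-A^\T\pi_{k-1}-\epsilon_{p,k}&\in\partial h_k(x_k),\\
-\tfrac1\beta\delta_k+Ax_k+b_k+\epsilon_{d,k}-r_dd_k&\in N_{\cD_k}(d_k).
\end{align*}
Put $\zeta=\nabla f_k(x_{k-1})-\nabla f_k(x_k^\star)$. If $L>0$, cocoercivity of $\nabla f_k$ gives
\[
\langle\zeta,\tx_k\rangle\ge\tfrac1L\|\zeta\|^2-\|\zeta\|\,\|x_k-x_{k-1}\|\ge-\tfrac L4\|x_k-x_{k-1}\|^2 ,
\]
and if $L=0$, then $\zeta=0$. Compare the two inclusions with~\eqref{eq:kkt}, use the monotonicity of $\partial h_k$ and $N_{\cD_k}$, and add. The terms $\pm\langle A\tx_k,\td_k\rangle$ cancel, leaving
\begin{multline}\label{eq:mono}
\tfrac2\alpha\langle x_k-x_{k-1},\tx_k\rangle+\tfrac2\beta\langle\delta_k,\td_k\rangle-2\langle A^\T(\delta_k-\delta_{k-1}),\tx_k\rangle+2r_p\|\tx_k\|^2+2r_d\|\td_k\|^2\\
\le\tfrac L2\|x_k-x_{k-1}\|^2+2\|\epsilon_{p,k}\|\|\tx_k\|+2\|\epsilon_{d,k}\|\|\td_k\|.
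\end{multline}
Since $16\alpha\beta G^2\le1$, all vectors $\delta,u$ satisfy
\begin{equation}\label{eq:young}
2|\langle A^\T\delta,u\rangle|\le\tfrac1{4\beta}\|\delta\|^2+\tfrac1{4\alpha}\|u\|^2 .
\end{equation}
Now let $u=\tx_k-\tx_{k-1}$ and $v=\td_k-\td_{k-1}$. Then $\|x_k-x_{k-1}-u\|=\sigma_{p,k}$ and $\|\delta_k-v\|=\sigma_{d,k}$. Together with~\eqref{eq:young}, this gives
\begin{align*}
2\langle x_k-x_{k-1},\tx_k\rangle&\ge\|\tx_k\|^2-\|\tx_{k-1}\|^2+\|u\|^2-2\sigma_{p,k}\|\tx_k\|,\\
2\langle\delta_k,\td_k\rangle&\ge\|\td_k\|^2-\|\td_{k-1}\|^2+\|v\|^2-2\sigma_{d,k}\|\td_k\|,\\
2\langle A^\T\delta_{k-1},\tx_k\rangle&\ge2\langle A^\T\delta_{k-1},\tx_{k-1}\rangle-\tfrac1{4\beta}\|\delta_{k-1}\|^2-\tfrac1{4\alpha}\|u\|^2,\\
\|v\|^2&\ge\tfrac12\|\delta_k\|^2-\sigma_{d,k}^2,\qquad\tfrac12\|x_k-x_{k-1}\|^2\le\|u\|^2+\sigma_{p,k}^2 .
\end{align*}
Insert these in~\eqref{eq:mono}. The coefficient of $\|u\|^2$ on the left is $\frac3{4\alpha}-L\ge0$, so that term can be dropped. Bound the terms linear in $\|\tx_k\|$ and $\|\td_k\|$ by $2st\le s^2/r+rt^2$, with $r=r_p$ and $r=r_d$ respectively. In terms of
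\[
\Psi_k:=\tfrac1\alpha\|\tx_k\|^2+\tfrac1\beta\|\td_k\|^2+\tfrac1{4\beta}\|\delta_k\|^2-2\langle A^\T\delta_k,\tx_k\rangle,
\]
the result is
\begin{equation}\label{eq:diss}
\Psi_k+r_p\|\tx_k\|^2+r_d\|\td_k\|^2+\tfrac1{4\beta}\|\delta_k\|^2\le\Psi_{k-1}+\Delta_k^2 .
\end{equation}
By~\eqref{eq:young},
\[
\tfrac3{4\alpha}\|\tx_k\|^2+\tfrac1\beta\|\td_k\|^2\le\Psi_k\le\tfrac5{4\alpha}\|\tx_k\|^2+\tfrac1\beta\|\td_k\|^2+\tfrac1{2\beta}\|\delta_k\|^2 .
\]
Summing~\eqref{eq:diss} and using $\Psi_k\ge0$ proves~\eqref{eq:sum}. The upper estimate turns~\eqref{eq:diss} into $(1+\theta)\Psi_k\le\Psi_{k-1}+\Delta_k^2$. Iterating this and using the lower estimate proves~\eqref{eq:point}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:main}}

Since $r_pr_d=\rmax\rmin$, definition~\eqref{eq:chi} gives $16\alpha\beta G^2\le1$ and $4\alpha L\le1$. It also gives $\alpha r_p,\beta r_d\in[\frac1{4\chi},\frac14]$, whence $\theta\ge1/(5\chi)$. Further,
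\[
\frac1{\alpha^2r_p}=\frac1{\beta^2r_d}=16\chi^2\rmin,\qquad\max\Big\{L,\frac1\beta\Big\}\le\max\Big\{\frac1\alpha,\frac1\beta\Big\}\le4\chi^2\rmin .
\]
Without errors, therefore, $\Delta_k^2\le20\chi^2\rmin\sigma^2$. With errors, the triangle inequality gives $\Delta_k\le\sqrt{\rmin}\,(\sqrt{20}\chi\sigma+\varepsilon)$. The left side of~\eqref{eq:point} is at least $3\chi\rmin\|z_k-z_k^\star\|^2$. Also, $\Psi_0\le4\chi\sqrt{\rmax\rmin}\,\|z_0-z_0^\star\|^2$ and $\sum_{j\ge1}c^j=1/\theta\le5\chi$. Hence
\[
\|z_k-z_k^\star\|^2\le\tfrac43\sqrt{\rmax/\rmin}\;c^k\|z_0-z_0^\star\|^2+\tfrac53\big(\sqrt{20}\chi\sigma+\varepsilon\big)^2 .
\]
Taking square roots proves~\eqref{eq:euclid}. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:orig}}

With the stated $h_k$, $r_p$, and $r_d$, the point $z_k^\circ$ solves~\eqref{eq:kkt} once $b_k$ is replaced by $b_k+r_dd_k^\circ$. Relative to this offset, the measurement error has norm at most $e_d+r_dR$. Theorem~\ref{thm:main} applies because $16\alpha\beta G^2=1$ and $L=0$. Using $\sigma\le R$ and $R\sigma/\beta=4\mu\cE^2$, we get
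\[
\Delta_k^2\le\frac{\sigma^2}{\alpha^2\mu}+4R\Big(\frac\sigma\beta+e_d\Big)+\frac{R\sigma}{\beta}=36\mu\cE^2+4Re_d .
\]
Dividing~\eqref{eq:sum} by $\mu k$ proves~\eqref{eq:rms}. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:hard}}

We first build solution profiles that travel along a chain, and then hide the part of the chain that lies ahead of the current slot.

\emph{Step 1: Profiles.} Put
\[
g=\frac G4,\quad\lambda=\frac{T_p}{T_p+1},\quad\rho=\frac{T_d}{T_d+1},\quad\xi=\nu\sqrt{T_p},\quad\eta=\nu\sqrt{T_d}.
\]
Since $T_p,T_d\ge2$, we have $\lambda,\rho\in[\frac23,1)$ and
\begin{equation}\label{eq:T}
\frac{T_p}2\le\frac1{1-\lambda^2}\le T_p,\qquad\frac{T_d}2\le\frac1{1-\rho^2}\le T_d .
\end{equation}
For a slot $k\ge1$, define three elements of $\ell_2$, indexed by $i\ge1$:
\[
p_i=\xi\lambda^{|i-k|-1},\qquad q_i=\eta\rho^{|i-k|-1},\qquad q_i'=\begin{cases}\nu\rho^{i-k-1},&i>k,\\0,&i\le k.\end{cases}
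\]
The dependence on $k$ is suppressed. Write $p=p_\le+p_>$ for the parts supported on $i\le k$ and $i>k$, and likewise for $q$. Put $w=(q,q')$. Geometric sums and~\eqref{eq:T} give
\begin{equation}\label{eq:norms}
\|p_>\|^2\ge\tfrac12\nu^2T_p^2,\quad\|q_>\|^2\ge\tfrac12\nu^2T_d^2,\quad\|p\|^2\le\tfrac{13}4\nu^2T_p^2,\quad\|w\|^2\le\tfrac{13}4\nu^2T_d^2+\nu^2T_d\le4\nu^2T_d^2 .
\end{equation}
When $k$ increases by one, the squared norm of the change in $p$ is at most $2\xi^2(1-\lambda)^2/(\lambda^2(1-\lambda^2))\le2\nu^2$. The same bound holds for $q$. For $q'$ it equals $\nu^2(1+\frac{1-\rho}{1+\rho})\le2\nu^2$. Thus $(p,w)$ moves by at most $\sqrt6\,\nu$ per slot.

\emph{Step 2: Couplings.} Let $S$ be the shift on $\ell_2$, given by $(St)_i=t_{i-1}$ with $t_0=0$. Define operators that do not depend on $k$:
\begin{align*}
W&=(I-\lambda S)(I-\rho S)^{-1},& Y&=(1-\lambda^2)^{-1}I-(I-\lambda S^\T)^{-1},\\
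B&=g(\lambda I-S^\T)+\frac{r_d\eta}{\xi}W,& B'&=\frac{r_p\xi(1-\rho)}{\nu}Y+\frac{r_d\nu}{\xi}W .
\end{align*}
Let $C$ be $B$ stacked on $B'$. We claim that:

\noindent(a) $B_{ji}=0$ for $i>j+1$, and $\|C\|\le G/\sqrt2$;

\noindent(b) $(Bp_>)_j=r_dq_j$ and $(B'p_>)_j=r_dq_j'$ for $j>k$;

\noindent(c) $-(C^\T w)_i\ge r_pp_i$ for $i>k$.

The first part of (a) holds because $W$ is lower triangular. From $W=I+(\rho-\lambda)S(I-\rho S)^{-1}$ we get $\|W\|\le1+(T_d+1)/3\le T_d$. Also, $\|Y\|\le2T_p+1\le\frac52T_p$. Condition~\eqref{eq:budget} implies $r_d\eta/\xi\le g/(2T_d)$ and $r_pT_p^{3/2}\le g\sqrt{T_d}/3$. Since $\nu\le\eta$, each multiple of $W$ above has norm at most $g/2$. The multiple of $Y$ has norm at most $\frac56g\sqrt{T_d}/(T_d+1)\le g/2$. Hence $\|B\|\le5g/2$, $\|B'\|\le g$, and $\|C\|^2\le8g^2=G^2/2$.

For (b), observe that $(I-\lambda S)p_>$ has the single nonzero entry $\xi$, at index $k+1$. Thus $(Wp_>)_j=\xi\rho^{j-k-1}$ for $j>k$. Both $(\lambda I-S^\T)p_>$ and $Yp_>$ vanish at these indices, because $p_{j+1}=\lambda p_j$ there.

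For (c), write $i=k+1+l$ with $l\ge0$. Then
\begin{gather*}
((\lambda I-S)q)_i=-\frac{1-\lambda\rho}{\rho}\,q_i,\qquad(W^\T q)_i=\frac{1-\lambda\rho}{1-\rho^2}\,q_i,\qquad(W^\T q')_i=\frac{1-\lambda\rho}{1-\rho^2}\,q_i',\\
-\frac{(Y^\T q')_i}{\nu}=\sum_{s=0}^l\lambda^s\rho^{l-s}-\frac{\rho^l}{1-\lambda^2}\ge\frac{\lambda^l-\rho^l}{1-\rho}-\frac{\rho^l}{1-\lambda^2}.
\end{gather*}
The first identity holds also at $l=0$, since $q_k=\eta/\rho$. The inequality uses $\lambda^s\ge\lambda^l$ and $\lambda^l\rho^{l+1}\le\rho^l$. Since $p_i=\xi\lambda^l$, it follows that
\[
-(C^\T w)_i-r_pp_i\ge\frac{(1-\lambda\rho)\rho^l}{\xi}\Big[\frac{g\xi\eta}{\rho}-\frac{r_d(\eta^2+\nu^2)}{1-\rho^2}-\frac{r_p\xi^2}{1-\lambda\rho}\Big(1+\frac{1-\rho}{1-\lambda^2}\Big)\Big].
\]
We have $1-\lambda\rho\ge1-\rho$ and $1-\lambda\rho\ge(1-\lambda^2)/2$. By~\eqref{eq:T}, the bracket is therefore at least $\nu^2(g\sqrt{T_pT_d}-2r_dT_d^2-3r_pT_p^2)$, which is nonnegative by~\eqref{eq:budget}.

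\emph{Step 3: Reduction to finite dimension.} Let $J_\lambda:\R^{K+1}\to\ell_2$ be the isometry whose first $K$ columns are the first $K$ coordinate vectors, and whose last column is the normalization of $(\lambda^i)_{i>K}$. Define $J_\rho$ in the same way. For $k\le K$, the vectors $p,p_>$ lie in the range of $J_\lambda$, and $q,q_>,q'$ lie in the range of $J_\rho$. Replace
\[
p,\ q,\ q',\ B,\ B'\quad\text{by}\quad J_\lambda^\T p,\ J_\rho^\T q,\ J_\rho^\T q',\ J_\rho^\T BJ_\lambda,\ J_\rho^\T B'J_\lambda .
\]
This preserves the norms and drifts of Step~1, as well as (a). It preserves (b) and (c) too: at indices up to $K$ they are unchanged, and at index $K+1$ they are nonnegative combinations of the former relations. From now on $p\in\R^{K+1}$ and $w\in\R^{2K+2}$, with $q$ forming the first $K+1$ entries of $w$.

\emph{Step 4: The instance.} Let $N=2K+1$. Take unit vectors $v_1,\dots,v_{K+1}$ and $u_1,\dots,u_{2K+2}$ in $\R^N$, to be chosen in Step~5. Let $V$ and $U$ be the block-diagonal matrices with these vectors as blocks. Both have orthonormal columns. Put $H=UCV^\T$. Below, $M$ is a sufficiently large constant, fixed independently of the unit vectors.

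There are $K+1$ groups of $N$ scalar DERs, with setpoints $\bar x=(x^1,\dots,x^{K+1})$. There is also a reserve DER with setpoint $x^0\in[0,M]$ and cost $Mx^0$; its only role is to ensure strict feasibility. In slot $k\in\{1,\dots,K\}$:
\begin{itemize}
\item Each group $i\le k$ is locked at $x^i=p_iv_i$ and has zero cost.
\item Each group $i>k$ has region $[-M,M]^N$ and cost $\frac{a_i}2\|x^i\|^2$, where $a_i=-(C^\T w)_i/p_i-r_p$. By (c), $a_i\ge0$.
\end{itemize}
Define $y\in\R^{2K+2}$ by $y_j=r_dw_j-(Cp_>)_j$ if $w_j\ne0$, and $y_j=0$ otherwise. By (b), only the first $k$ entries of $y$ can be nonzero. The $m=2N(2K+2)$ network constraints are
\begin{equation}\label{eq:cons}
\pm\big(H\bar x+U(y-Cp_\le)\big)-E-\frac{G}{\sqrt m}\,x^0\mathbf 1\le0,
\end{equation}
where the vector $E$ has entries $M$ on the blocks with $w_j=0$ and zero elsewhere. Slot $0$ has the data of slot $1$, and slots after $K$ have the data of slot $K$. The matrix $A$ of~\eqref{eq:cons} is independent of $k$ and satisfies $A^\T A=\operatorname{diag}(2H^\T H,G^2)$. By (a), $\|A\|\le G$.

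We verify~\eqref{eq:kkt} for
\[
x_k^\star=(Vp,0),\qquad d_k^\star=([Uw]_+,[-Uw]_+).
\]
At $x_k^\star$, the expression in parentheses in~\eqref{eq:cons} is $U(y+Cp_>)$. On a block with $w_j\ne0$ it equals $r_dw_ju_j$. There, $Ax_k^\star+b_k-r_dd_k^\star$ is nonpositive and vanishes wherever $d_k^\star$ is positive. On the other blocks the multipliers vanish and the constraints are slack for large $M$. This proves the dual condition.

Next, $A^\T d_k^\star=(VC^\T w,\,-G\mathbf 1^\T d_k^\star/\sqrt m)$. The primal condition holds trivially for locked groups. It holds for the other groups by the choice of $a_i$, and for the reserve DER when $M\ge G\|w\|$. For large $M$, the point $(Vp,M/2)$ satisfies~\eqref{eq:cons} strictly, so the instance is basic. Finally, the map $t\mapsto([t]_+,[-t]_+)$ preserves norms and is nonexpansive. The required bounds on the size and drift of $z_k^\star$ thus follow from Step~1.

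\emph{Step 5: Choice of the hidden directions.} For $d=(d^+,d^-)\in\R^m$, split according to the sign in~\eqref{eq:cons}, write $\check d=d^+-d^-$. We choose the unit vectors so that, for every $k\le K$,
\begin{equation}\label{eq:orth}
(V^\T\bar x_k)_i=0\ \text{ for }i>k,\qquad(U^\T\check d_k)_j=(U^\T\check\pi_k)_j=0\ \text{ for }j>k.
\end{equation}
First consider what the controller receives in slot $k$ if~\eqref{eq:orth} holds.
\begin{itemize}
\item The description of $F_k$ involves only $v_1,\dots,v_k$.
\item The groups $i\le k$ are locked, so $V^\T\bar x_k=p_\le$. The expression in parentheses in~\eqref{eq:cons} then equals $Uy$, and the measurement involves only $u_1,\dots,u_k$.
\item Block $i$ of $H^\T\check\pi_k$ is $v_i\sum_{j\le k}B_{ji}(U^\T\check\pi_k)_j$, which vanishes for $i>k+1$ by (a). Thus $A^\T\pi_k$ involves only $u_1,\dots,u_k$ and $v_1,\dots,v_{k+1}$.
\end{itemize}
Choose $u_1,v_1$ arbitrarily and run the controller, answering it by these formulas. In slot $k$, after it has selected $\pi_k$ and before answering, choose $v_{k+1}$ orthogonal to block $k+1$ of $\bar x_1,\dots,\bar x_k$. At the same time, choose $u_{k+1}$ orthogonal to block $k+1$ of $\check d_\ell$ and $\check\pi_\ell$ for all $\ell\le k$. After slot $K$, choose each remaining $u_j$ orthogonal to block $j$ of $\check d_\ell$ and $\check\pi_\ell$ for all $\ell\le K$. Each choice is subject to at most $2K<N$ linear conditions, so it is possible.

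The final vectors satisfy~\eqref{eq:orth}, so every answer given is the true answer for the final instance. Since the controller is deterministic, the simulated run is its run on that instance. By~\eqref{eq:orth},
\[
\|x_k-x_k^\star\|\ge\|V^\T\bar x_k-p\|=\|p_>\|,\qquad\sqrt2\,\|d_k-d_k^\star\|\ge\|\check d_k-Uw\|\ge\|q_>\| .
\]
The lemma now follows from~\eqref{eq:norms}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:opt}}

With $f_k=0$, the hypothesis on $G$ gives $\chi=G/(\rmax^{1/4}\rmin^{3/4})$. Corollary~\ref{cor:main} then shows that $6\Gamma_0$ is achievable.

Conversely, let $\Gamma$ be achievable on basic instances. If $\sigma>0$, apply Lemma~\ref{lem:hard} with
\[
\nu=\frac{2\sigma}5,\qquad T_p=\frac{G}{20\,r_p^{3/4}r_d^{1/4}},\qquad T_d=\frac{G}{20\,r_p^{1/4}r_d^{3/4}}.
\]
Here $T_p,T_d\ge2$ and $\sqrt6\,\nu\le\sigma$, and both sides of~\eqref{eq:budget} equal $G^2/(80\sqrt{r_pr_d})$. The error in slot $K$ is at least $\frac\nu2\max\{T_p,T_d\}=\chi\sigma/100$, while $\|z_0^\star\|$ is bounded independently of $K$. Letting $K\to\infty$ in~\eqref{eq:ach} gives $\Gamma\ge\chi\sigma/100$.

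Next take one DER with zero cost and a large interval around zero, and one constraint $sx+b\le0$ with $s=\sqrt{r_pr_d}\le G$. The measurement $sx+e_d$ is consistent with both $b=0$ and $b=2e_d$, so the controller behaves identically on these two static instances. Their saddle points are $(0,0)$ and $(-e_d/\sqrt{r_pr_d},\,e_d/r_d)$. The triangle inequality gives $2\Gamma\ge e_d/\sqrt{r_d\rmin}$. Adding this to $100\Gamma\ge\chi\sigma$ yields $102\Gamma\ge\Gamma_0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:orig}}

The upper bound follows from~\eqref{eq:rms}. Let $\Gamma$ be achievable in mean square on basic instances. Apply Lemma~\ref{lem:hard} with $r_d=0$ and $r_p=\mu$, regarding $\frac\mu2\|x\|^2$ as part of the cost, and with
\[
\nu=\frac{2\sigma}5,\qquad T_d=\frac R\sigma,\qquad T_p=\Big(\frac{G^2R}{144\mu^2\sigma}\Big)^{1/3}.
\]
The hypotheses give $T_p,T_d\ge2$, and~\eqref{eq:budget} holds with equality. The saddle points of the lemma are primal-dual solutions of~\eqref{eq:P}, with drift at most $\sigma$ and multipliers of norm at most $2\nu T_d\le R$. In each of the first $K$ slots, the primal error is at least $\nu T_p/\sqrt2\ge\cE/20$. Letting $K\to\infty$ gives $20\Gamma\ge\cE$.

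If $e_d>0$, use the two scalar instances of the preceding proof with cost $\frac\mu2x^2$ and $s=\sqrt{2\mu e_d/R}\le G$. Their primal-dual solutions are $(0,0)$ and $(-\sqrt{2Re_d/\mu},\,R)$. Hence $2\Gamma\ge\sqrt{Re_d/\mu}$, and $22\Gamma\ge\Gamma_1$ follows. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:delay}}

The pair $(x_{k-1}^\star,d_k^\star)$ solves~\eqref{eq:kkt} for the data
\[
f_{k-1},\qquad h_{k-1}+\langle A^\T(d_{k-1}^\star-d_k^\star),\cdot\rangle,\qquad b_k+A(x_k^\star-x_{k-1}^\star),\qquad\cD_k .
\]
The delayed iteration is [S1]--[S3] for these data, with errors bounded by $e_p+G\sigma$ and $e_d+G\sigma$. The pair moves by at most $\sqrt2\sigma$ per slot and lies within $\sigma$ of $z_k^\star$. Corollary~\ref{cor:main} bounds the limit superior by $(6\sqrt2\chi+1)\sigma+\frac83G\sigma/\rmin+\frac43\varepsilon$. Since $\chi\ge1$, the first claim follows.

For the converse, fix $K$ and lock one DER at $x=k\sigma$ in slot $k$. Add the reserve DER of Step~4 above, and impose
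\[
\pm\frac G{\sqrt2}\big(x-(k-1)\sigma\big)u-\frac G{\sqrt m}\,x^0\mathbf 1\le0,
\]
where $u\in\R^{2K+1}$ is a unit vector and $m=4K+2$. The instance is basic, $\|A\|=G$, and $d_k^\star=([t]_+,[-t]_+)$ with $t=G\sigma u/(\sqrt2r_d)$ for all $k$. The drift is therefore $\sigma$.

The controller must apply $x=(k-1)\sigma$, so no measurement depends on $u$. Run it for $K$ slots, returning zero for the locked DER's component of $A^\T\pi_k$. Then choose $u$ orthogonal to all $\check\pi_k$ and $\check d_k$ with $k\le K$. This makes the answers correct and gives $\|d_K-d_K^\star\|\ge\|t\|/\sqrt2=G\sigma/(2r_d)$. Since $\|z_0^\star\|$ does not depend on $K$, letting $K\to\infty$ proves the claim. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{BD} A. Bernstein and E. Dall'Anese, ``Real-time feedback-based optimization of distribution grids: A unified approach,'' arXiv:1711.01627.
\bibitem{Koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Multiuser optimization: Distributed algorithms and error analysis,'' \emph{SIAM J. Optim.}, 2011.
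\bibitem{DS} E. Dall'Anese and A. Simonetto, ``Optimal power flow pursuit,'' \emph{IEEE Trans. Smart Grid}, 2018.
\bibitem{BDS} A. Bernstein, E. Dall'Anese, and A. Simonetto, ``Online primal-dual methods with measurement feedback for time-varying convex optimization,'' arXiv:1804.05159.
\bibitem{Tang} Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, ``Running primal-dual gradient method for time-varying nonconvex problems,'' arXiv:1812.00613.
\bibitem{ZDH} Y. Zhang, E. Dall'Anese, and M. Hong, ``Online proximal-ADMM for time-varying constrained convex optimization,'' arXiv:2005.03267.
\bibitem{BCCW} A. Bernstein, J. Comden, Y. Chen, and J. Wang, ``Time-varying feedback optimization for quadratic programs with heterogeneous gradient step sizes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{Bianchin} G. Bianchin, J. Cort\'es, J. I. Poveda, and E. Dall'Anese, ``Time-varying optimization of LTI systems via projected primal-dual gradient flows,'' arXiv:2101.01799.
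\bibitem{VC} M. Vaquero and J. Cort\'es, ``On the regularization of primal-dual dynamics in time-dependent nonconvex optimization,'' arXiv:2610.19916.
\bibitem{Simonetto} A. Simonetto, ``Time-varying convex optimization via time-varying averaged operators,'' arXiv:1704.07338.
\bibitem{JM} R. Jiang and A. Mokhtari, ``Generalized optimistic methods for convex-concave saddle point problems,'' arXiv:2202.09674.
\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, 2011.
\bibitem{ZHZ} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, 2022.
\bibitem{MBD} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400.
\bibitem{Condat} L. Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, 2013.
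\bibitem{Vu} B. C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Adv. Comput. Math.}, 2013.
\bibitem{Valkonen} T. Valkonen, ``Predictive online optimisation with applications to optical flow,'' arXiv:2002.03053.
\bibitem{DJV} N. Dizon, J. Jauhiainen, and T. Valkonen, ``Prediction techniques for dynamic imaging with online primal-dual methods,'' arXiv:2405.02497.
\bibitem{MT} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, 2020.
\bibitem{Nem} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, 1992.
\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, 2021.
\end{thebibliography}
\end{document}
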